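# Optimal Networks under Asymmetric Peer Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** How should a planner arrange people who conform more to peers above them than to peers below them? I study this question in the model of Houndetoungan and Lambotte (2026), with conformity parameters $0\le\beta^l<\beta^h$, when links are weighted and reciprocal and each person has one unit of social time. In every finite population, the mean outcome is maximized by a sparse network that preserves the productivity ranking and in which no link is nested inside another. I determine the largest attainable gain for every productivity profile, up to constants that depend only on the two parameters, and construct a network that attains this order using ranks alone. The gain has a phase transition at $\beta^h-\beta^l=1$. The best multiplier on a small productive minority is bounded below this threshold, grows almost logarithmically at it, and grows polynomially above it. For partitions into groups, it is always bounded. Finally, when $\beta^l\to\infty$ with $(\beta^h-\beta^l)^2/\beta^l$ tending to a positive finite limit, I obtain the exact limiting value for large populations. One pyramid is then asymptotically optimal for all profiles.

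## 1 Introduction

A leading reason to estimate peer effects is to decide who should interact with whom. Schools form classes and study teams, and firms assign coworkers and mentors. The linear-in-means model says little about the efficiency of these choices, because what one person gains from a reassignment another loses. The literature has therefore looked for nonlinearities, and has used them to compare ways of partitioning a population, such as tracking and mixing (Bhattacharya, 2009; Graham et al., 2010; Carrell et al., 2013).

Houndetoungan and Lambotte (2026), henceforth HL, provide a behavioral foundation for one such nonlinearity. In their game, a person conforms with intensity $\beta^h$ to each friend who outperforms her, and with intensity $\beta^l$ to each other friend. They find large differences between the two parameters and study whom to treat in a given network. But asymmetry also makes the network itself a policy instrument. If $\beta^h>\beta^l$, a link pulls its lower end up by more than it pulls its upper end down, and the person who is pulled up goes on to pull up others.

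In this paper, I characterize the networks that best exploit this force. I assume that $0\le\beta^l<\beta^h$ and that the planner chooses weighted reciprocal links, subject to a time budget for each individual. The difficulty is that the value of a link depends on who is above whom in equilibrium, which in turn depends on all other links. There are three main results.

The first describes the optimum for every population size and every productivity profile. There is always an optimal network in which outcomes are ranked like productivities and better mentees have better mentors. Such a network has at most $2n-3$ links. The result extends to all increasing convex objectives that are additive across individuals, and to other budget constraints (Proposition 3).

The second measures what design can achieve. I give a formula for the largest gain that is correct for all profiles, up to constants depending only on $(\beta^l,\beta^h)$. A network built from ranks alone attains this order (Proposition 4). The formula changes at $\delta=\beta^h-\beta^l=1$. Suppose that a share $p\to0$ of an otherwise identical population has one extra unit of productivity. The best multiplier on this productivity tends to $1/(1-\delta)$ if $\delta<1$. It has order $\log(1/p)/\log\log(1/p)$ if $\delta=1$, and it is an explicit power of $1/p$ if $\delta>1$. No partition into groups has a multiplier above $(1+\beta^h)/(1+\beta^l)$. When $\delta\ge1$, restricting attention to groups can thus forgo almost all of the gain.

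The third gives exact answers when conformity is strong. For a fixed population with distinct productivities and a fixed ratio $\beta^h/\beta^l$, every optimal network is eventually a line (Proposition 6). For large populations, with $\delta^2/\beta^l$ tending to a positive finite limit, a single pyramid is asymptotically optimal for all profiles, and its value has a closed form (Proposition 7). In this regime $\beta^h/\beta^l\to1$ and the gain from any grouping vanishes, while the gain from the pyramid does not.

This paper contributes to the literature on the design of social comparisons. Roels and Su (2014) and Stark and Kosiorowski (2021) study one-sided comparisons with a planner who chooses reference groups. The planner here chooses a network, and Proposition 4 quantifies the difference. The paper also contributes to the literature on network design. With linear complementarities, optimal networks are nested split graphs, which concentrate links on a core (Belhaj et al., 2016; Li, 2023). Asymmetric conformity with time budgets leads to a sparse hierarchy instead. As in Li (2023) and Dasaratha and Shah (2026), I express the marginal value of a link through the marginal values of its two ends.

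Several ideas have antecedents elsewhere. The exchange argument for assortative matching is that of Becker (1973). Here it applies only after one proves that two endogenous characteristics, outcome and influence, are ordered alike. Pyramids of teachers and a phase transition arise in the education market of Erlinger et al. (2015). Azar et al. (1996) show that a controller who biases a random walk on a given bounded-degree regular graph can raise a stationary probability $p$ to a power of $p$. The planner here also chooses the graph.

The paper proceeds as follows. Section 2 presents the model and bounds the gain from grouping. Section 3 contains the main results. Section 4 evaluates them at the estimates of HL. Section 5 concludes. Proofs are in Appendix A.

## 2 Microfoundations

There are $n\ge2$ individuals, labeled so that their productivities satisfy $\alpha_1\ge\dots\ge\alpha_n$. A *network* is a symmetric nonnegative matrix $G=[g_{ij}]$ with zero diagonal, where $g_{ij}$ is the time that $i$ and $j$ spend together.

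### 2.1 Preferences and Feasible Networks

Following HL, individual $i$ chooses $y_i\in\mathbb R$ to maximize
$$
\alpha_iy_i-\frac{y_i^2}{2}-\frac{\beta^l}{2}\sum_{j:\,y_j\le y_i}g_{ij}(y_i-y_j)^2-\frac{\beta^h}{2}\sum_{j:\,y_j>y_i}g_{ij}(y_i-y_j)^2 .
$$

**Assumption 1.** The parameters satisfy $0\le\beta^l<\beta^h$.

I write $\delta=\beta^h-\beta^l$. The planner wants to raise outcomes. Replacing $y$ by $-y$ exchanges the two parameters, so the results also cover a planner who wants to lower outcomes when $0\le\beta^h<\beta^l$.

Unless stated otherwise, the planner chooses from the set $\mathcal G_n$ of networks with $\sum_jg_{ij}\le1$ for all $i$. This set contains all partitions into groups and all undirected regular networks, with the row normalization of HL. The budget prevents the planner from making the best individual the only friend of everyone else.

### 2.2 Equilibrium and Influence

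Utility is strictly concave and continuously differentiable in $y_i$. A profile is therefore a Nash equilibrium if and only if
$$
y_i=\alpha_i+\sum_jg_{ij}\,\psi(y_j-y_i)\quad\text{for all }i,\qquad \psi(t)=\max\{\beta^lt,\beta^ht\}. \tag{1}
$$
For coefficients $c=[c_{ij}]$ with entries in $[\beta^l,\beta^h]$, define the matrix $A=A(G,c)$ by
$$
(Az)_i=z_i+\sum_jg_{ij}c_{ij}(z_i-z_j).
$$
The *status coefficients* of a profile $y$ are $c_{ij}=\beta^h$ if $y_j>y_i$, and $c_{ij}=\beta^l$ otherwise.

**Proposition 1.** *Under Assumption 1, every network has a unique equilibrium $y(G,\alpha)$, which is continuous in $(G,\alpha)$. Moreover:*

*(i) Each $A(G,c)^{-1}$ is a stochastic matrix, and $y(G,\alpha)\ge A(G,c)^{-1}\alpha$, with equality at the status coefficients of the equilibrium.*

*(ii) If $z_i\le\alpha_i+\sum_jg_{ij}\psi(z_j-z_i)$ for all $i$, then $z\le y(G,\alpha)$.*

The proof is in Appendix A.1. For row-normalized networks, existence and uniqueness are due to HL. Part (i) is the usual representation of a value function in dynamic programming. It implies that $y$ is sublinear in $\alpha$, that adding a constant to $\alpha$ adds it to $y$, and that $\alpha_n\le y_i\le\alpha_1$.

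Bars denote population means. The *gain* from a network is $\Gamma(G,\alpha)=\bar y-\bar\alpha$. Summing (1) over $i$ gives
$$
\Gamma(G,\alpha)=\frac{\delta}{n}\sum_{i<j}g_{ij}\,|y_i-y_j| . \tag{2}
$$
Under symmetric conformity, every network would have zero gain.

I call $m=(A(G,c)^{\top})^{-1}\mathbf 1$ an *influence vector* of $G$. It is nonnegative, sums to $n$, and is the unique solution of
$$
m_i-1=\sum_jg_{ij}\,(c_{ji}m_j-c_{ij}m_i)\quad\text{for all }i. \tag{3}
$$
Proposition 1(i) and summation by parts give
$$
\Gamma(G,\alpha)\ \ge\ \frac1n\sum_{k=1}^{n-1}(\alpha_k-\alpha_{k+1})\sum_{i\le k}(m_i-1), \tag{4}
$$
with equality at the status coefficients. The planner's task is thus to move influence toward the top of the ranking.

### 2.3 The Limits of Grouping

A *grouping* is a network in $\mathcal G_n$ that partitions the population into groups of any sizes, with no links across groups and a common weight on all pairs within each group. Let
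$$
\operatorname{MAD}(\alpha)=\frac1n\sum_{k=1}^{n-1}(\alpha_k-\alpha_{k+1})\min\{k,n-k\}
$$
be the mean absolute deviation of productivity from its median.

**Proposition 2.** *Under Assumption 1, every grouping satisfies*
$$
\Gamma(G,\alpha)\le\frac{\delta}{1+\beta^l}\operatorname{MAD}(\alpha).
$$
*Pairing each $i\le n/2$ with $i+\lceil n/2\rceil$, with weight one, yields the gain $\frac{\delta}{1+\beta^l+\beta^h}\operatorname{MAD}(\alpha)$.*

The proof is in Appendix A.2. To see what groupings miss, let $\beta^l=0$, $\beta^h=3$ and $\alpha=(1,0,\dots,0)$. No grouping has a total outcome above $4$. Now place individual 1 at the root of a tree of depth $R$ in which every interior node has three friends, each with weight $1/3$. By (1), individuals at distance $r$ from the root choose $2^{-r}$. There are $3\cdot2^{r-1}$ of them, so the total outcome is $1+3R/2$. It equals $7$ with $46$ individuals and grows without bound.

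## 3 Optimal Networks

### 3.1 Structure

If $i<j$ and $g_{ij}>0$, call $i$ a *mentor* of $j$. A network is a *queue* if no link is nested inside another, that is, if there are no individuals
$$
i<j<j'<i'\qquad\text{with}\qquad g_{ii'}>0\ \text{ and }\ g_{jj'}>0 .
$$
In a queue, a better mentor never has a worse mentee. The name comes from graph layouts (Heath and Rosenberg, 1992). As is known there, a queue has at most $2n-3$ links, because two distinct links with the same sum of endpoints are nested.

The first main result allows for general objectives and budgets. Let $\mathcal R\subset\mathbb R^n_+$ be compact, convex and invariant under permutations of the coordinates. Let $\mathcal G(\mathcal R)$ be the set of networks whose vector of row sums lies in $\mathcal R$, and assume it is nonempty. Examples are $\mathcal G_n$, the networks with all row sums equal to one, and the networks with a given total weight.

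**Proposition 3.** *Suppose that Assumption 1 holds and that the planner maximizes $\sum_i\phi(y_i)$ over $\mathcal G(\mathcal R)$, where $\phi$ is nondecreasing and convex.*

*(i) Some optimal network is a queue whose equilibrium satisfies $y_1\ge\dots\ge y_n$.*

*(ii) If productivities are distinct and $\phi$ is differentiable and strictly convex, every optimal network is a queue whose equilibrium satisfies $y_1>\dots>y_n$.*

The proof is in Appendix A.3. Its central step rules out rank reversals. These occur in many networks, since a weak student with strong friends can overtake a better student with weak friends. I show that the planner would then gain by partly exchanging their friends. Once outcomes and influences are ordered alike, the marginal value of a link between $i<j$ is $(y_i-y_j)(\beta^hm_j-\beta^lm_i)$. This value is supermodular, which eliminates nested links.

Proposition 3 reduces the problem to choosing how much time each individual spends with mentors and with mentees. Supply and demand are then matched in rank order. In the setting of part (ii), no optimal network contains four mutual friends. For $n\ge4$, none pairs the best with the worst and the second best with the second worst.

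### 3.2 The Gain from Design

I now return to the mean outcome and to the set $\mathcal G_n$. For $a\ge1$, define
$$
\kappa(a)=\sup_{x\ge1}\frac{(x-1)(\beta^h-\beta^lx^{a-1})}{1+x^a}. \tag{5}
$$
This function decreases continuously from $\kappa(1)=\delta$ to zero (Lemma A.1). If $\delta>1$, there is therefore a unique $\gamma\in(0,1)$ with $\kappa(1/\gamma)=1$. For $p\in(0,1)$, let
$$
\rho(p)=\begin{cases}
1&\text{if }\delta<1,\\[1mm]
\dfrac{3+\log(1/p)}{\log\big(3+\log(1/p)\big)}&\text{if }\delta=1,\\[3mm]
p^{\gamma-1}&\text{if }\delta>1,
\end{cases}
$$
and define the dispersion index
$$
D(\alpha)=\sum_{k=1}^{n-1}(\alpha_k-\alpha_{k+1})\,\frac kn\Big(1-\frac kn\Big)\rho\Big(\frac kn\Big).
$$

**Proposition 4.** *Under Assumption 1, there is a constant $K$ that depends only on $(\beta^l,\beta^h)$, and for each $n$ a queue $P_n\in\mathcal G_n$ that depends only on $(n,\beta^l,\beta^h)$, such that for all $\alpha_1\ge\dots\ge\alpha_n$,*
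$$
K^{-1}D(\alpha)\ \le\ \Gamma(P_n,\alpha)\ \le\ \max_{G\in\mathcal G_n}\Gamma(G,\alpha)\ \le\ K\,D(\alpha).
$$

The proof is in Appendix A.4. To build $P_n$, the planner needs the ranking of productivities but not their values.

For $\delta<1$, and for small $n$, the network $P_n$ is the pairing of Proposition 2. Otherwise it is a *pyramid*, defined as follows. Split the ranking into consecutive tiers $T,\dots,1,0$, from best to worst, with sizes $n_T,\dots,n_0$. Only adjacent tiers are linked, with a total weight $e_r$ between tiers $r$ and $r-1$. To allocate this weight, divide $[0,e_r]$ equally among the members of each of the two tiers in rank order, and let $g_{ij}$ be the overlap of the intervals of $i$ and $j$. A pyramid is a queue. Tier sizes in $P_n$ decrease geometrically when $\delta>1$ and factorially when $\delta=1$.

The phase transition is easiest to see with two types. Let $M(k,n)$ be the maximum over $\mathcal G_n$ of $\sum_iy_i/k$ when $k$ individuals have productivity one and the others have productivity zero.

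**Corollary 1.** *Under Assumption 1, as $p=k/n\to0$,*
$$
M(k,n)\to\frac1{1-\delta}\ \text{ if }\delta<1,\qquad
M(k,n)\asymp\frac{\log(1/p)}{\log\log(1/p)}\ \text{ if }\delta=1,\qquad
M(k,n)\asymp p^{\gamma-1}\ \text{ if }\delta>1,
$$
*where the implied constants depend only on $(\beta^l,\beta^h)$. In every grouping, $\sum_iy_i/k\le(1+\beta^h)/(1+\beta^l)$.*

Equation (3) explains the threshold. A person who spends all her time with mentees of influence $m'$ has influence $m=(1+\beta^hm')/(1+\beta^l)$. Iterating this relation up a hierarchy converges if and only if $\beta^h<1+\beta^l$. A grouping takes at most one step of the iteration, starting from $m'=1$.

HL show that a productivity shock common to everyone has a multiplier of exactly one. Corollary 1 shows that, in the same game, a shock to a small minority can have an arbitrarily large multiplier. This does not rely on finely tuned weights.

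**Proposition 5.** *Suppose that Assumption 1 holds and fix $d\ge3$. Consider all undirected networks in which everyone has $d$ friends, each with weight $1/d$, and all nonzero $\alpha\in\{0,1\}^n$. The ratio $\sum_iy_i/\sum_i\alpha_i$ is bounded over this class if and only if $\delta<d/(d-2)$.*

The proofs of Corollary 1 and Proposition 5 are in Appendix A.5.

### 3.3 Strong Conformity

Proposition 4 leaves a constant factor undetermined. The next two results remove it when conformity is strong. The first keeps the population fixed.

**Proposition 6.** *Fix $n$, distinct productivities and $\lambda>1$, and let $\beta^h=\lambda\beta^l$. For all sufficiently large $\beta^l$, every network that maximizes $\bar y$ over $\mathcal G_n$ is a line: $g_{ij}>0$ if and only if $|i-j|=1$. As $\beta^l\to\infty$, the maximum tends to $\sum_i\lambda^{-i}\alpha_i\big/\sum_i\lambda^{-i}$.*

The proof is in Appendix A.6. In large populations, a much weaker asymmetry is enough to matter. For $\theta>0$, consider the inverse gamma density
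$$
\pi_\theta(s)\ \propto\ s^{-2-1/\theta}\,e^{-1/(\theta s)},\qquad s>0,
$$
which has mean one. Let $L_\theta(u)$ be the part of this mean contributed by the top fraction $u$ of the distribution, and define
$$
V_\theta(\alpha)=\sum_{i=1}^n\Big[L_\theta\Big(\frac in\Big)-L_\theta\Big(\frac{i-1}n\Big)\Big]\alpha_i .
$$

**Proposition 7.** *Consider a sequence of parameters satisfying Assumption 1 along which $\beta^l\to\infty$ and $\delta^2/(8\beta^l)\to\theta\in(0,\infty)$. For every $\epsilon>0$, all sufficiently late terms of the sequence have the following properties.*

*(i) For every $n$, every $G\in\mathcal G_n$ and every $\alpha$, the equilibrium satisfies $\bar y\le V_\theta(\alpha)+\epsilon(\alpha_1-\alpha_n)$.*

*(ii) For every $n$ above a threshold that depends on the term, there is a pyramid in $\mathcal G_n$ whose equilibrium satisfies $\bar y\ge V_\theta(\alpha)-\epsilon(\alpha_1-\alpha_n)$ for every $\alpha$.*

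The proof is in Appendix A.7. It shows that every limiting distribution of influence is dominated by $\pi_\theta$ in the convex order, and that a pyramid attains $\pi_\theta$. The same density appears as a stationary wealth distribution in Bouchaud and Mézard (2000).

In this regime $\delta/(1+\beta^l)\to0$, so by Proposition 2 no grouping moves the mean in the limit. By contrast, when $\theta=1$, the pyramid gives the top 15.3 percent of the population half of the weight in the mean outcome.

## 4 Empirical Illustration

Table 1 evaluates Corollary 1 at the Add Health estimates of HL. They obtain two negative coefficients that are not statistically significant, which I set to zero. For optimism, lower peers are the more influential, so I reverse the sign of the outcome.

**Table 1: Multipliers on a minority of share $p\to0$**

| Outcome | $\beta^l$ | $\beta^h$ | Upper bound for groupings | Maximum over $\mathcal G_n$ |
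|---|---|---|---|---|
| Drinking | 0.842 | 1.206 | 1.20 | tends to 1.57 |
| Fighting | 0 | 1.115 | 2.12 | order $p^{-0.02}$ |
| Smoking | 1.219 | 3.448 | 2.00 | order $p^{-0.14}$ |
| Pessimism | 0 | 3.694 | 4.69 | order $p^{-0.41}$ |

*Notes: Entries are rounded and ignore sampling error. Exponents solve $\kappa(1/\gamma)=1$.*

Three of the four point estimates lie above the threshold, although fighting is within sampling error of it. For all four outcomes, the stronger pull is toward the undesirable behavior. The results of Section 3 then describe the most harmful networks, and (2) shows that the planner does best by linking only individuals with equal outcomes. Queues are desirable when the stronger pull is toward the desirable behavior, as the evidence of Mas and Moretti (2009) suggests for effort at work.

## 5 Conclusion

When people conform more to those above them, the arrangement of a population affects its mean outcome. With reciprocal links and equal time budgets, an optimal arrangement is a sparse hierarchy that preserves ranks and matches better mentees with better mentors. Once $\beta^h-\beta^l\ge1$, its advantage over every partition into groups can be arbitrarily large.

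Two limitations remain. For general parameters, I characterize the form of the optimum and the order of its value, but not its exact weights. I also assume that the planner controls links, whereas individuals may form their own friendships within an assigned structure, as they did in the experiment of Carrell et al. (2013). The upper bounds above hold for whichever network in $\mathcal G_n$ results, but attaining them requires that the assigned links be used.

## A Proofs

Throughout, I write $l=\beta^l$ and $h=\beta^h$.

### A.1 Proof of Proposition 1

Let $B$ bound the row sums of $G$, and define
$$
\mathcal B(y)_i=\frac{\alpha_i+hBy_i+\sum_jg_{ij}\psi(y_j-y_i)}{1+hB}.
$$
The fixed points of $\mathcal B$ are the solutions of (1). The slopes of $\psi$ lie in $[0,h]$, so $\mathcal B$ is monotone. Also $\mathcal B(y+t\mathbf 1)=\mathcal B(y)+\frac{hB}{1+hB}t\mathbf 1$. Hence $\mathcal B$ is a contraction in the maximum norm, with modulus $hB/(1+hB)$. This gives existence, uniqueness and continuity. If $z\le\mathcal B(z)$, iterating gives $z\le y$, which is (ii).

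The matrix $A=A(G,c)$ is strictly diagonally dominant, with positive diagonal and nonpositive off-diagonal entries, so $A^{-1}\ge0$. Since $A\mathbf 1=\mathbf 1$, the inverse is stochastic. Finally, $\psi(t)\ge c_{ij}t$ for all $t$, so (1) gives $Ay\ge\alpha$, with equality at the status coefficients. Multiplying by $A^{-1}$ proves (i). ∎

### A.2 Proof of Proposition 2

Sum (3) over a set $S$ of individuals. Links inside $S$ cancel, so every influence vector satisfies
$$
\sum_{i\in S}(m_i-1)\le\sum_{i\in S,\ j\notin S}g_{ij}(hm_j-lm_i). \tag{A.1}
$$
Consider a group of size $N\ge2$ with weight $0<g\le1/(N-1)$. Its influences sum to $N$. Let $S$ contain $t$ of its members, and let $X=\sum_{i\in S}(m_i-1)$. Then (A.1) reads
$$
X\le g\big[ht(N-t-X)-l(N-t)(t+X)\big],
$$
which gives
$$
X\le\frac{\delta\,t(N-t)}{1/g+ht+l(N-t)}\le\frac{\delta\,t(N-t)}{(1+l)(N-1)}\le\frac{\delta}{1+l}\min\{t,N-t\}.
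$$
Isolated individuals have $m_i=1$. Summing over groups gives $\sum_{i\le k}(m_i-1)\le\frac{\delta}{1+l}\min\{k,n-k\}$. The upper bound follows from the equality case of (4).

In a pair with weight one, (1) gives $|y_i-y_j|=|\alpha_i-\alpha_j|/(1+l+h)$. The differences $|\alpha_i-\alpha_j|$ over the stated pairs sum to $n\operatorname{MAD}(\alpha)$, and (2) gives the second claim. ∎

### A.3 Proof of Proposition 3

An optimum exists by compactness and continuity. I first prove (ii). Let $G$ be optimal, with equilibrium $y$ and status coefficients $c$, defined for all pairs whether linked or not. Let $A=A(G,c)$ and $u_i=\phi'(y_i)\ge0$. In this proof, $m=(A^\top)^{-1}u\ge0$, which is an influence vector when $\phi(t)=t$. Then
$$
\sum_kg_{ik}c_{ik}(y_k-y_i)=y_i-\alpha_i,\qquad \sum_kg_{ik}(c_{ik}m_i-c_{ki}m_k)=u_i-m_i . \tag{A.2}
$$
For a fixed pair $i<j$, write $\Delta v=v_i-v_j$ for any vector $v$. Let $G^{ij}$ be the network obtained by exchanging the positions of $i$ and $j$. It is feasible because $\mathcal R$ is invariant under permutations.

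**Step 1: Influence is strictly ordered.**

Let $\alpha'$ be $\alpha$ with entries $i$ and $j$ exchanged, and let $z=A^{-1}\alpha'$. Then $z\ne y$ and $z\le y(G,\alpha')$. Moreover, $y(G,\alpha')$ is a permutation of $y(G^{ij},\alpha)$. Optimality, monotonicity and strict convexity give
$$
0\ge\sum_k\phi(z_k)-\sum_k\phi(y_k)>u^\top(z-y)=m^\top(\alpha'-\alpha)=-\Delta m\,\Delta\alpha .
$$
Since $\Delta\alpha>0$, it follows that $m_1>\dots>m_n$.

**Step 2: A first-order condition.**

For any two individuals, define
$$
s_{kk'}=m_k\psi(y_{k'}-y_k)+m_{k'}\psi(y_k-y_{k'})=(y_{k'}-y_k)(c_{kk'}m_k-c_{k'k}m_{k'}).
$$
Let $G'$ be feasible. Then so is $G_t=(1-t)G+tG'$ for $t\in[0,1]$. The vector $z(t)=A(G_t,c)^{-1}\alpha$ is smooth in $t$, equals $y$ at $t=0$, and is at most $y(G_t,\alpha)$. Hence $\sum_k\phi(z_k(t))$ is maximized at $t=0$. The $k$th entry of $Az'(0)$ is $\sum_{k'}(g'_{kk'}-g_{kk'})\psi(y_{k'}-y_k)$. The inequality $u^\top z'(0)\le0$ therefore reads
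$$
\sum_{k<k'}(g'_{kk'}-g_{kk'})\,s_{kk'}\le0. \tag{A.3}
$$

**Step 3: Outcomes are strictly ordered.**

Fix $i<j$, and let $R_i=\sum_kg_{ik}(s_{jk}-s_{ik})$ and $R_j=\sum_kg_{jk}(s_{ik}-s_{jk})$, where $s_{kk}=0$. With $G'=G^{ij}$, condition (A.3) becomes
$$
R_i+R_j+2g_{ij}s_{ij}\le0. \tag{A.4}
$$
Since $m\ge0$ and $\psi(t)$ is the maximum of $c't$ over $c'\in[l,h]$, one can bound $s_{jk}$ using the coefficients of $i$:
$$
s_{jk}\ge(y_k-y_j)(c_{ik}m_j-c_{ki}m_k).
$$
Substitute $y_j=y_i-\Delta y$ and $m_j=m_i-\Delta m$, and subtract $s_{ik}$. This gives
$$
s_{jk}-s_{ik}\ge\Delta y\,(c_{ik}m_i-c_{ki}m_k)-\Delta m\,c_{ik}(y_k-y_i)-c_{ik}\,\Delta y\,\Delta m .
$$
Multiply by $g_{ik}$, sum over $k$, and use (A.2). With $C_i=\sum_kg_{ik}c_{ik}\ge0$,
$$
R_i\ge\Delta y\,(u_i-m_i)-\Delta m\,(y_i-\alpha_i)-C_i\,\Delta y\,\Delta m .
$$
Exchanging the roles of $i$ and $j$ gives
$$
R_j\ge-\Delta y\,(u_j-m_j)+\Delta m\,(y_j-\alpha_j)-C_j\,\Delta y\,\Delta m .
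$$
Inserting both bounds into (A.4) yields
$$
(2+C_i+C_j)\,\Delta y\,\Delta m\ \ge\ \Delta m\,\Delta\alpha+\Delta y\,\Delta u+2g_{ij}s_{ij}. \tag{A.5}
$$
Suppose that $\Delta y\le0$. By Step 1, the left side is nonpositive. On the right side, $\Delta m\,\Delta\alpha>0$, convexity gives $\Delta y\,\Delta u\ge0$, and $s_{ij}=(y_j-y_i)(hm_i-lm_j)\ge0$. This contradiction shows that $y_1>\dots>y_n$.

**Step 4: No link is nested in another.**

By Step 3, $s_{kk'}=(y_k-y_{k'})(hm_{k'}-lm_k)$ whenever $k<k'$. Suppose that $i<j<j'<i'$, with $g_{ii'}>0$ and $g_{jj'}>0$. Move a small weight from the links $ii'$ and $jj'$ to the links $ij'$ and $ji'$. Row sums do not change, so the new network is feasible. However,
$$
s_{ij'}+s_{ji'}-s_{ii'}-s_{jj'}=h(y_i-y_j)(m_{j'}-m_{i'})+l(m_i-m_j)(y_{j'}-y_{i'})>0,
$$
which contradicts (A.3). This proves (ii).

**Step 5: Proof of (i).**

Approximate $\alpha$ by strictly decreasing vectors. Approximate $\phi$, uniformly on compact sets, by a mollification of $\phi$ plus $\epsilon e^t$. Part (ii) applies to each approximating problem. By compactness, their optimal networks have a limit point, which is optimal for the original problem by continuity. Being a queue and having $y_1\ge\dots\ge y_n$ are closed conditions, so the limit point satisfies both. ∎

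### A.4 Proof of Proposition 4

I first establish two lemmas.

**Lemma A.1.** *(i) The function $\kappa$ is positive, continuous and strictly decreasing on $[1,\infty)$, with $\kappa(1)=\delta$ and $\kappa(a)\le h/a$. For $a>1$, the supremum in (5) is attained at some $x>1$.*

*(ii) For $G\in\mathcal G_n$, $a\ge1$ and $z\in\mathbb R^n_+$, with the convention $0^0=1$,*
$$
\sum_iz_i^{a-1}\sum_jg_{ij}\psi(z_j-z_i)\le\kappa(a)\sum_iz_i^a .
$$

*(iii) If $G\in\mathcal G_n$, $\kappa(a)<1$, and $\alpha$ is the indicator of any set containing a share $p$ of the population, then $\bar y\le p^{1/a}/(1-\kappa(a))$.*

*Proof.* (i) The ratio in (5) is positive for $x$ slightly above one. It is at most $\delta$, and at most $h(x-1)x^{-a}\le h/a$. For $a$ in a compact subset of $(1,\infty)$, the supremum can thus be restricted to a compact set of $x$, which gives attainment and continuity. Wherever the ratio is positive, it is strictly decreasing in $a$. Letting $a\downarrow1$ and then $x\to\infty$ shows that $\kappa(a)\to\delta=\kappa(1)$.

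(ii) A link with $z_i\ge z_j$ contributes $g_{ij}(z_i-z_j)(hz_j^{a-1}-lz_i^{a-1})$ to the left side. This is at most $\kappa(a)\,g_{ij}(z_i^a+z_j^a)$, by (5) with $x=z_i/z_j$, or by continuity if $z_j=0$. Sum over links and use the time budget.

(iii) Multiply (1) by $y_i^{a-1}$, average over $i$, and apply (ii) and Hölder's inequality. With norms taken under the uniform distribution, $(1-\kappa(a))\|y\|_a^a\le p^{1/a}\|y\|_a^{a-1}$. The claim follows from $\bar y\le\|y\|_a$. ∎

**Lemma A.2.** *Consider a pyramid, and set $e_0=e_{T+1}=0$. It belongs to $\mathcal G_n$ if $e_r+e_{r+1}\le n_r$ for all $r$. The vector equal to $\mu_r$ on tier $r$ is one of its influence vectors if, for $0\le r\le T$,*
$$
n_r(\mu_r-1)=e_r(h\mu_{r-1}-l\mu_r)-e_{r+1}(h\mu_r-l\mu_{r+1}). \tag{A.6}
$$
*In particular, given the tier sizes and $\mu_1,\dots,\mu_T>1$, equation (A.6) holds with*
$$
J_r=\sum_{r'\ge r}n_{r'}(\mu_{r'}-1),\qquad \mu_0=1-\frac{J_1}{n_0},\qquad e_r=\frac{J_r}{h\mu_{r-1}-l\mu_r}\quad(1\le r\le T), \tag{A.7}
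$$
*provided that the denominators are positive.*

*Proof.* A member of tier $r$ spends time $e_r/n_r$ with the tier below and $e_{r+1}/n_r$ with the tier above. Take $c_{ij}=h$ if $j$ is in a higher tier than $i$, and $c_{ij}=l$ otherwise. Then (3) reduces to (A.6). The last claim follows by substitution. ∎

In the rest of this proof, $K$ denotes a positive constant that depends only on $(l,h)$ and may change from line to line.

**Step 1: The upper bound.**

Let $\mathbf 1_k$ be the indicator of $\{1,\dots,k\}$. Since $\alpha=\alpha_n\mathbf 1+\sum_{k<n}(\alpha_k-\alpha_{k+1})\mathbf 1_k$, sublinearity gives
$$
\Gamma(G,\alpha)\le\sum_{k<n}(\alpha_k-\alpha_{k+1})\,\Gamma(G,\mathbf 1_k).
$$
It therefore suffices to treat $\alpha=\mathbf 1_k$. Let $p=k/n$. Then $0\le y_i\le1$, so $\Gamma\le1-p$. As $\rho\ge1$, this settles all $p$ bounded away from zero. It remains to show that $\bar y\le Kp\rho(p)$ for small $p$.

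If $\delta<1$, Lemma A.1(iii) with $a=1$ gives $\bar y\le p/(1-\delta)$.

If $\delta=1$, take $a=1+\epsilon$. The ratio in (5) is at most $(1-1/x)x^{-\epsilon}$. This is at most $1-\sqrt\epsilon$ when $x\le\epsilon^{-1/2}$, and at most $\epsilon^{\epsilon/2}$ otherwise. Hence $1-\kappa(1+\epsilon)\ge\frac13\epsilon\log(1/\epsilon)$ for small $\epsilon$. With $\epsilon=1/\log(1/p)$, one has $p^{1/a}\le p^{1-\epsilon}\le3p$. Lemma A.1(iii) then gives
$$
\bar y\le9p\,\frac{\log(1/p)}{\log\log(1/p)} .
$$

If $\delta>1$, take $a=1/\gamma$, so that $\kappa(a)=1$. For $t>0$, let $z_i=\max\{y_i-t,0\}$. Because $\psi$ is nondecreasing, every $i$ with $z_i>0$ satisfies
$$
z_i+t\le\alpha_i+\sum_jg_{ij}\psi(z_j-z_i).
$$
Multiply by $z_i^{a-1}$, sum over $i$, and apply Lemma A.1(ii). The terms $\sum_iz_i^a$ cancel, leaving
$$
t\sum_iz_i^{a-1}\le\sum_i\alpha_iz_i^{a-1}\le k .
$$
The share of individuals with $y_i>2t$ is thus at most $pt^{-a}$. Consequently,
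$$
\bar y\le2\int_0^\infty\min\{1,pt^{-a}\}\,dt=\frac{2p^{\gamma}}{1-\gamma}.
$$

**Step 2: Reduction of the lower bound.**

If $\delta<1$, or if $n$ is below a fixed threshold, then $\rho(k/n)\le K$ for all $k$, so $D(\alpha)\le K\operatorname{MAD}(\alpha)$. The pairing of Proposition 2 is a queue and gives the result.

In the other cases, I construct a pyramid in $\mathcal G_n$ with $n_1\ge n/K$, $n_0\ge n/2$ and $1<\mu_1<\dots<\mu_T$, whose influence vector satisfies
$$
m_k-1\ge\rho(k/n)/K\qquad\text{for all }k\le n-n_0. \tag{A.8}
$$
This suffices. For $k\le n-n_0$, it gives $\sum_{i\le k}(m_i-1)\ge k\rho(k/n)/K$, and in particular $J_1\ge n/K$. For larger $k$, the same sum equals $J_1(n-k)/n_0\ge(n-k)/K$, while $\rho(k/n)\le K$. The lower bound then follows from (4).

**Step 3: The pyramid for $\delta>1$.**

Let $a=1/\gamma$, and let $x>1$ attain the supremum in (5). Put $\zeta=x^{a-1}$ and $b=x^a$, so that $h-l\zeta=(1+b)/(x-1)$. For $n\ge2b/(b-1)$, set
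$$
n_1=\Big\lfloor\frac{(b-1)n}{2b}\Big\rfloor,\qquad n_{r+1}=\Big\lfloor\frac{n_r}{b}\Big\rfloor,\qquad \mu_r=1+\eta\zeta^r,\qquad \eta=\frac{\delta(x-1)}{h(b+x-1)},
$$
for $r\ge1$. Let $T$ be the last index with $n_T\ge1$. These tiers contain at most $n/2$ individuals, and the rest form tier $0$. Define $\mu_0$ and $e_r$ by (A.7).

Since $n_{r+1}\le n_r/b$ and $\zeta/b=1/x$, summing a geometric series gives
$$
J_r\le\eta\,n_r\,\zeta^{r-1}\frac{b}{x-1}.
$$
For $r\ge2$, the denominator in (A.7) equals $\delta+\eta\zeta^{r-1}(h-l\zeta)$. For $r=1$, the inequality $n_1\le n_0$ shows that it is at least
$$
\delta-\eta\Big(\frac{hb}{x-1}+l\zeta\Big)=\eta(h-l\zeta).
$$
In both cases $e_r\le n_rb/(1+b)$. Hence $e_{r+1}\le n_r/(1+b)$ for $r\ge1$, and $e_1\le n_0$. The pyramid is therefore feasible.

By induction, $n_{r+1}\ge n_1b^{-r}-b/(b-1)$. An individual $k$ in tier $r\ge1$ has $k\ge n_{r+1}+1$, so $b^r\ge(b-1)n_1/(bk)$. Since $\zeta^r=(b^r)^{1-\gamma}$, this proves (A.8).

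**Step 4: The pyramid for $\delta=1$.**

For $n\ge4$, set
$$
n_1=\lfloor n/4\rfloor,\qquad n_{r+1}=\Big\lfloor\frac{n_r}{r+1}\Big\rfloor,\qquad \mu_r=1+\eta r,\qquad \eta=\frac1{4h+6},
$$
for $r\ge1$, and complete the construction as in Step 3. Then $n_r=\lfloor n_1/r!\rfloor$ and $n_0\ge n/2$. Since $n_{r'}\le n_r\,r!/r'!$ for $r'\ge r$, one has $J_r\le\eta\,n_r(r+2)$.

The denominator in (A.7) equals $1+\eta(r-h)$ for $r\ge2$, and is at least $1-\eta(3h+l)$ for $r=1$. In both cases it is at least $\eta(r+5)$. Hence $e_r\le n_r(r+2)/(r+5)$, so $e_1\le n_0$ and, for $r\ge1$,
$$
e_r+e_{r+1}\le n_r\Big(\frac{r+2}{r+5}+\frac1{r+1}\Big)\le n_r .
$$
The pyramid is therefore feasible. An individual $k$ in tier $r\ge1$ has $k\ge n_{r+1}+1>n_1/(r+1)!$, so $(r+1)!>n/(8k)$. Thus $3+\log(n/k)\le Kr\log(r+2)$. Since $t/\log t$ is increasing for $t\ge3$, this gives $\rho(k/n)\le Kr$, which is (A.8). ∎

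### A.5 Proofs of Corollary 1 and Proposition 5

*Proof of Corollary 1.* One has $M(k,n)=1+\max_G\Gamma(G,\mathbf 1_k)/p$. The cases $\delta\ge1$ follow from Proposition 4, and the bound for groupings from Proposition 2.

Let $\delta<1$. Lemma A.1(iii) gives $M\le1/(1-\delta)$. The iterates of $\mu\mapsto(1+h\mu)/(1+l)$, started at one, increase to $1/(1-\delta)$. One can thus choose $1=\mu_0<\dots<\mu_T$, with $\mu_T$ as close to this limit as desired, such that $\mu_r-1<h\mu_{r-1}-l\mu_r$ for all $r\ge1$.

For an integer $B$, take $n_r=kB^{T-r}$ for $1\le r\le T$. When $p$ is small enough, the remaining tier has size $n_0\ge Bn_1$. Redefine $\mu_0$, and define $e_r$, by (A.7). As $B\to\infty$, uniformly over such $(k,n)$, one has $\mu_0\to1$ and $e_{r+1}/n_r\to0$, while $e_r/n_r$ tends to a limit below one. The pyramid is therefore feasible for a large fixed $B$. Its top tier consists of the $k$ productive individuals, so $M\ge\mu_T$ by (4). ∎

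*Proof of Proposition 5.* Let $k=\sum_i\alpha_i$. Let $d_i^-$ and $d_i^+$ count the friends of $i$ with strictly lower and strictly higher outcomes. By (2),
$$
\sum_iy_i-k=\frac\delta d\sum_iy_i(d_i^--d_i^+).
$$
If $\alpha_i=0$ and $y_i>0$, then (1) forces $d_i^+\ge1$, so $d_i^--d_i^+\le d-2$. Since $0\le y_i\le1$, the right side is at most $\frac\delta d\big[(d-2)\sum_iy_i+2k\big]$. This bounds $\sum_iy_i/k$ when $\delta<d/(d-2)$.

Now let $\delta\ge d/(d-2)$. For every $R$, there is a finite $d$-regular graph with no cycle of length $2R$ or less (Erdős and Sachs, 1963). Give productivity one to a single root. Let $v_r=(d-1)^{-r}$, and assign $z_i=\max\{v_r-v_R,0\}/(1+l)$ to each individual at distance $r$ from the root. For $1\le r<R$,
$$
\sum_jg_{ij}\psi(z_j-z_i)=\frac{\delta(d-2)}{d}\,\frac{v_r}{1+l}\ge z_i .
$$
The inequality of Proposition 1(ii) also holds at the root, where $(1+l)z_i\le1$, and wherever $z_i=0$. Hence $\sum_iy_i\ge\sum_iz_i\ge(R-1)/(2+2l)$, which is unbounded in $R$. ∎

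### A.6 Proof of Proposition 6

Let $m^*_i=n\lambda^{-i}/\sum_j\lambda^{-j}$. Take any influence vector, with sorted entries $m_{(1)}\ge\dots\ge m_{(n)}$. Suppose that $m_{(k)}>\lambda m_{(k+1)}$, and apply (A.1) to the $k$ most influential individuals. The left side is positive and the right side is nonpositive, which is impossible. Hence $m_{(k)}/m^*_k$ is nondecreasing in $k$. Both vectors sum to $n$, so
$$
\sum_{i\le k}m_i\le\sum_{i\le k}m_{(i)}\le\sum_{i\le k}m_i^*\qquad\text{for all }k. \tag{A.9}
$$

Consider the line with weights $1/2$, with $c_{ij}=h$ for $j<i$ and $c_{ij}=l$ otherwise. Summing (3) gives $\sum_{i\le k}(m_i-1)=\frac l2(\lambda m_{k+1}-m_k)$. The left side is bounded, so $m\to m^*$ as $l\to\infty$. Together with (4) and (A.9), this shows that the maximum of $\bar y$ tends to $\sum_im_i^*\alpha_i/n$.

Since all differences $\alpha_k-\alpha_{k+1}$ are positive, it also shows that the influence vectors of optimal networks, at their status coefficients, converge to $m^*$. For large $l$, they are thus strictly decreasing and satisfy $m_i>\lambda m_j$ whenever $j\ge i+2$.

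Once $m$ is known to be strictly decreasing, Steps 2 and 3 of Appendix A.3 apply to $\phi(t)=t$. They give $y_1>\dots>y_n$. For $j\ge i+2$, it follows that $s_{ij}=l(y_i-y_j)(\lambda m_j-m_i)<0$. Deleting a link is feasible, so (A.3) gives $g_{ij}=0$. Finally, $\sum_{i\le k}(m_i-1)>0$ for $k<n$, so (A.1) forces $g_{k,k+1}>0$. ∎

### A.7 Proof of Proposition 7

For a distribution $\nu$ on $[0,\infty)$ with mean one, let $L_\nu(u)$ be the integral over $[0,u]$ of its decreasing quantile function. Let $C_\nu(s)=\int\max\{t-s,0\}\,d\nu(t)$. These functions are related by
$$
L_\nu(u)=\inf_{s\ge0}\,\{C_\nu(s)+su\}. \tag{A.10}
$$
By (4) and its equality case, it suffices to prove two statements for late terms of the sequence. First, $L_\nu\le L_\theta+\epsilon$ whenever $\nu$ is the empirical distribution of an influence vector. Second, for large $n$, some pyramid has a nonincreasing influence vector with $L_\nu\ge L_\theta-\epsilon$. Note that $\delta\to\infty$ and $\delta/l\to0$.

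**Step 1: Compactness.**

For $a\ge2$, the inequality $x^{a-1}\ge1+(a-1)(x-1)$ gives $\kappa(a)\le\delta^2/(8l(a-1))$. Fix $a$ so that $\kappa(a)\le1/2$ for all late terms. By Proposition 1(i), the influence of a set is at most the total outcome when $\alpha$ is its indicator. Lemma A.1(iii) and linear interpolation therefore give $L_\nu(u)\le2u^{1/a}$ for every influence distribution.

The decreasing quantile functions are thus dominated by the integrable function $2u^{1/a-1}$. By Helly's selection theorem, any sequence of them has a subsequence that converges in $L^1$. The limiting distribution has mean one, and the functions $L_\nu$ converge uniformly.

**Step 2: A differential inequality.**

Let $\chi\ge0$ be continuous with compact support in $(0,\infty)$. Put $\xi(s)=\int_0^s\chi$ and $q(s)=s^2\chi(s)$. Multiply (3) by $\xi(m_i)$ and sum over $i$. Listing each link once, with $m_i\ge m_j$, gives
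$$
\sum_i(m_i-1)\xi(m_i)\le\sum_{\text{links}}g_{ij}(hm_j-lm_i)\big(\xi(m_i)-\xi(m_j)\big).
$$
Let $\Delta=m_i-m_j$. The coefficient of $g_{ij}$ equals $(\delta m_j-l\Delta)\,\Delta\,\chi(\tilde m)$ for some $\tilde m\in[m_j,m_i]$. It is nonpositive unless $m_i\le(1+\delta/l)m_j$, and it is always at most $\frac{\delta^2}{4l}q(\tilde m)$. Since $q$ is uniformly continuous as a function of $\log s$, the coefficient is at most
$$
\frac{\delta^2}{8l}\big(q(m_i)+q(m_j)\big)+o(1),
$$
uniformly over links and networks. By the time budget, every limit $\nu$ from Step 1 satisfies
$$
\int(s-1)\xi(s)\,d\nu(s)\le\theta\int q\,d\nu . \tag{A.11}
$$
By Fubini's theorem, the left side equals $\int\chi(s)\,[C_\nu(s)-(s-1)C_\nu'(s)]\,ds$. Since $C_\nu''=\nu$ on $(0,\infty)$ and $\chi$ is arbitrary,
$$
\theta s^2C_\nu''+(s-1)C_\nu'-C_\nu\ge0\quad\text{as a measure on }(0,\infty). \tag{A.12}
$$

**Step 3: Proof of (i).**

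The density $\pi_\theta$ satisfies $(\theta s^2\pi_\theta)'=(1-s)\pi_\theta$, so $C_{\pi_\theta}$ satisfies (A.12) with equality. The function $W=C_\nu-C_{\pi_\theta}$ is continuous, and it vanishes at zero and at infinity. Let $\omega>0$ solve $\omega'/\omega=(s-1)/(\theta s^2)$. Then
$$
(\omega W')'\ge\frac{\omega W}{\theta s^2}.
$$
On a maximal interval where $W>0$, the function $\omega W'$ is therefore increasing. But $W$ tends to zero at both ends of such an interval, so $W'$ must be positive at some point and negative at a later one. Hence no such interval exists, and $W\le0$.

By (A.10), $L_\nu\le L_\theta$ for every limit $\nu$. With Step 1, this proves (i). The same argument applied to $-W$ shows that if (A.11) holds with equality for all $\chi$, then $\nu$ has density $\pi_\theta$.

**Step 4: Proof of (ii).**

I first allow tier sizes to be real numbers. Let $\zeta=1+\delta/(2l)$, so that $h-l\zeta=\delta/2$. For late terms, $\delta/2\ge\zeta$ and $l>1$. Set $\mu_r=\zeta^r/(1+\delta/2)$ for $r\ge0$, and let $T$ be the first index with $\mu_T\ge l$. Define $n_0=e_1=1$ and, for $1\le r<T$,
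$$
e_{r+1}=e_r\,\frac{1+\delta\mu_{r-1}/2-\mu_r}{\zeta^r-1},\qquad n_r=e_r+e_{r+1}.
$$
Finally, let $n_T=\dfrac{e_T\,\delta\,\mu_{T-1}}{2(\mu_T-1)}$, which is at least $e_T$. All these numbers are positive, and substitution shows that they satisfy (A.6). Rescale them so that $\sum_rn_r=1$, and let $\nu$ put mass $n_r$ on $\mu_r$.

For fixed parameters, this structure is a limit of finite pyramids. Take integer tier sizes $n\,n_r+O(1)$ and link totals $(n-\sqrt n)e_r$, which are feasible for large $n$. As a linear system in $\mu$, equation (A.6) is strictly diagonally dominant by columns, so its solution is continuous in the coefficients. As $n\to\infty$, the tier influences thus converge to $(\mu_r)$. They are eventually increasing in $r$, and their curves $L$ converge uniformly to $L_\nu$. In particular, $\nu$ obeys the bound of Step 1.

Now let the parameters move along the sequence. Multiply (A.6) by $\xi(\mu_r)$ and sum over $r$. For some $\tilde\mu_r\in[\mu_{r-1},\mu_r]$,
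$$
\int(s-1)\xi\,d\nu=\frac{\delta^2}{4l}\sum_{r=1}^Te_r\,\mu_{r-1}^2\,\chi(\tilde\mu_r)
=\frac{\delta^2}{8l}\sum_{r=1}^Te_r\big(q(\mu_{r-1})+q(\mu_r)\big)+o(1).
$$
All tiers below $T$ use their whole time budget, and $q(\mu_T)=0$ for late terms. The last sum therefore equals $\int q\,d\nu$. Hence every limit of these distributions satisfies (A.11) with equality and, by Step 3, has density $\pi_\theta$. It follows that $L_\nu\to L_\theta$ uniformly, which proves (ii). ∎
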